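\documentclass[11pt]{article}
\usepackage{fullpage,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Nbr}{\mathcal{N}_{[\,]}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Holname}{\textnormal{H\"ol}}
\newcommand{\Hol}{\Holname^\beta_H}
\newcommand{\sHol}{\overline{\Holname}{}^\beta_H}
\newcommand{\wHol}{\widetilde{\Holname}{}^\beta_H}

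\title{\bf The Label Complexity of Agnostic Learning\\ with Average Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{hkk24} showed that functions whose $\beta$-H\"older slope is at most $H$ on average can be learned agnostically in dimension $d$ from $\widetilde O((H/\eps)^{d/\beta}/\eps^2)$ labeled examples. We determine how far the number of labels can be reduced when the learner decides which examples get labeled.

On $[0,1]^d$ with $d>2\beta$, the label complexity is $\Theta((H/\eps)^{d/\beta})$, the same as for functions that are H\"older everywhere. For the weak average it is $\Theta((H\log(1/\eps)/\eps)^{d/\beta})$, which is the covering number in the known bounds with its logarithm included. More generally, we find the optimal rate in these dimensions under any tail bound on the slope. On an arbitrary totally bounded metric space, we determine the label complexity up to a factor of $\log^2(1/\eps)$ and a constant rescaling of $\eps$. The upper bounds are attained by a polynomial-time algorithm that chooses all its queries in advance. They cannot be derived from bracketing entropy, on which the earlier analysis rests: we construct a class with the same entropy exponent that requires a factor of $1/\eps$ more labels.
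\end{abstract}

\section{Introduction}

Classical guarantees for nonparametric regression depend on the largest slope of the target, even if that slope occurs where almost no data fall. \citet{agk21} proposed to use instead the mean of the slope under the data distribution. For this notion of \emph{average smoothness}, \citet{hkk23} obtained nearly tight bounds in the realizable case, and \citet{hkk24} proved uniform convergence and gave an efficient learner in the agnostic case. In dimension $d$, with H\"older exponent $\beta$, average slope $H$ and $p:=d/\beta$, the agnostic learner reaches excess risk $\eps$ from $\widetilde O(H^p/\eps^{p+2})$ labeled examples.

Passing from the maximum to the mean is not free. For $p>2$, chaining learns the worst-case H\"older class from $O(H^p/\eps^p)$ examples \citep{dudley69,lb04}, whereas the average class requires $\Omega(H^p/\eps^{p+1})$ examples even without noise \citep{hkk23}. The latter bound places all the difficulty in a region of mass about $\eps$, so it says little about a learner that can inspect the unlabeled data before paying for labels. It is not evident that such a learner can do better in general. It does not know where the best predictor is steep, and the labels, being arbitrary, need not show this. We therefore ask how many of the examples used by \citet{hkk24} have to be labeled.

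Label queries have been studied under other smoothness assumptions. \citet{cwn05} showed that they do not improve the rate of estimating a H\"older regression function. \citet{uwb13} and \citet{kub15} obtained savings in classification under clusterability assumptions such as probabilistic Lipschitzness. Closest to our setting, \citet{ksu18} query labels in the Voronoi cells of a net in a general metric space, and get classification error within a constant \emph{factor} of a passive margin bound. We seek an additive guarantee against the best average-smooth function, with no assumption on the distribution.

\subsection{Our Contributions.}

We prove the following.

\begin{itemize}
\item \textbf{Lower bounds (Theorems~\ref{thm:general} and~\ref{thm:profile}).}
We bound the number of labels from below on every metric space, and on $[0,1]^d$ under every tail bound on the slope. The bounds apply to adaptive learners that know the marginal. They show that for $p>2$, the worst-case H\"older rate is attainable only under tail bounds with a finite mean.

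\item \textbf{A limit of bracketing (Theorem~\ref{thm:bracket}).}
We construct a class with bracketing entropy $O(\alpha^{-p})$ that requires $\Omega(\eps^{-p-1})$ labels. Hence no refinement of the general bracketing theorem of \citet{hkk24} can reach the optimal label complexity for $p>2$.

\item \textbf{A matching efficient algorithm (Theorem~\ref{thm:alg}, Corollaries~\ref{cor:all} and~\ref{cor:cube}).}
With one round of queries and one linear program, the chaining bound for the worst-case class holds with the average slope in place of the largest one. Table~\ref{tab} lists the resulting rates.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & $p<2$ & $p>2$\\ \hline
worst-case H\"older & $\Theta(H^p/\eps^2)$ & $\Theta((H/\eps)^p)$\\
average H\"older & $\Theta(H^p/\eps^2)$ & $\Theta((H/\eps)^p)$\\
weak-average H\"older & $\Theta(H^p/\eps^2)$ & $\Theta((H\log(1/\eps)/\eps)^p)$
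\end{tabular}
\caption{Agnostic label complexity on $[0,1]^d$, where $p=d/\beta$. The learner of \citet{hkk24} uses $\widetilde O(H^p/\eps^{p+2})$ labels. At $p=2$ a logarithmic gap remains (Remark~\ref{rem:critical}).}
\label{tab}
\end{table}

\section{Preliminaries}

\paragraph{Setting.}
Let $(\Omega,\rho)$ be a totally bounded metric space, and let $\Dcal$ be a Borel distribution on $\Omega\times[0,1]$ whose marginal on $\Omega$ is $\mu$. Predictors are measurable maps $f:\Omega\to[0,1]$, with risk $L_\Dcal(f):=\E|f(X)-Y|$. The excess risk of $\widehat f$ relative to a class $\Fcal$, which may depend on $\mu$, is $L_\Dcal(\widehat f)-\inf_{f\in\Fcal}L_\Dcal(f)$.

\paragraph{Label queries.}
A learner sees the instances of an i.i.d.\ sample from $\Dcal$, called the \emph{pool}, requests some of their labels one at a time, and outputs a predictor. It may be randomized. It is \emph{non-adaptive} if it chooses all its requests before seeing any label. The \emph{label complexity} $\M(\Fcal,\eps)$ is the least $m$ such that some learner, with a finite pool and at most $m$ requests, has excess risk at most $\eps$ with probability at least $3/4$ for every $\Dcal$.

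Our lower bounds hold for a stronger learner. It knows $\mu$, may query any $x\in\Omega$, and receives a fresh draw of $Y$ given $X=x$; our constructions specify this law at every $x$. Such a learner can simulate a pool of any size.

\paragraph{Metric notions.}
We write $\Ncal_\Omega(t)$ for the least number of closed balls of radius $t$ that cover $\Omega$. Given $\beta\in(0,1]$ and $H>0$, it is convenient to use the metric $\varrho:=H\rho^\beta$. We denote its covering numbers by $N$, and define
\[
N(r):=\Ncal_\Omega\big((r/H)^{1/\beta}\big)~,\qquad
\Psi(\eps):=\sup_{\eps\le r\le1}\,(r/\eps)^2\,N(r)~.
\]
The cube $[0,1]^d$ always carries the $\ell_\infty$ metric. There, with $p=d/\beta$,
\begin{equation}\label{eq:cube}
2^{-d}(H/r)^p\le N(r)\le (H/r)^p\qquad\text{for } 0<r\le1\le H~.
\end{equation}

\paragraph{Bracketing.}
The bracketing number $\Nbr(\Fcal,L_1(\mu),\alpha)$ is the least number of sets $[l,u]=\{f:l\le f\le u\}$ with $\|u-l\|_{L_1(\mu)}\le\alpha$ whose union contains $\Fcal$.

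\subsection{Average smoothness \citep{agk21,hkk23}.}

The slope of $f$ at $x$ is
\[
\Lambda^\beta_f(x):=\sup_{y\ne x}\frac{|f(x)-f(y)|}{\rho(x,y)^\beta}~.
\]
The worst-case, average and weak-average classes $\Hol\subseteq\sHol\subseteq\wHol$ consist of the predictors that satisfy, respectively,
\[
\sup_x\Lambda^\beta_f(x)\le H~,\qquad
\E_{X\sim\mu}\Lambda^\beta_f(X)\le H~,\qquad
\sup_{t>0}\,t\cdot\mu(\Lambda^\beta_f\ge t)\le H~.
\]
The following result is our point of comparison. We do not use it in the proofs.

\begin{theorem}[\citealp{hkk24}, Theorem 4]\label{thm:hkk}
There is a polynomial-time learner whose excess risk relative to $\sHol$ is at most $\eps$ with probability at least $1-\delta$, given a labeled sample of size
\[
\widetilde O\left(\frac{N\big(\eps/(640\log(1/\eps))\big)+\log(1/\delta)}{\eps^2}\right)~.
\]
\end{theorem}

Its proof goes through a bracketing entropy bound of \citet{hkk23}, which also covers $\wHol$ and equals $\widetilde O((H/\alpha)^p)$ on the cube.

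We will also consider arbitrary tail bounds on the slope. For a random variable $Z\ge1$, let
\[
\Fcal_Z:=\big\{f:\ \mu(\Lambda^\beta_f>t)\le\Pr[Z>t]\text{ for all }t\big\}~,\qquad
\omega_Z(r):=\E\min\{1,rZ\}~.
\]
The function $\omega_Z$ is nondecreasing, $\omega_Z(cr)\le c\,\omega_Z(r)$ for $c\ge1$, and $\omega_Z(r)\ge r$ for $r\le1$.

\begin{remark}[Weak average]\label{rem:weak}
For $H\ge1$ we have $\wHol=\Fcal_Z$ with $Z=H/U$ and $U$ uniform on $(0,1]$. In this case $\omega_Z(r)=Hr\log(e/(Hr))$ for $Hr\le1$, and $\omega_Z(r)=1$ otherwise.
\end{remark}

\section{Lower bounds}

We begin with a bound that holds on every space and already applies to the worst-case class. It follows from the standard biased-coin argument for active learning \citep{kaariainen06,bdl09}, run at each scale.

\begin{theorem}\label{thm:general}
For every totally bounded $(\Omega,\rho)$, $\beta\in(0,1]$, $H>0$ and $0<\eps\le1/32$,
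\[
\M(\sHol,\eps)\ \ge\ \M(\Hol,\eps)\ \ge\ \tfrac16\,\Psi(32\eps)~.
\]
\end{theorem}

This argument uses a single value of the slope, so it cannot tell the three classes apart. The next construction uses all dyadic values of the slope at once, and arranges for their contributions to the risk to add up.

\begin{theorem}\label{thm:profile}
Let $\Omega=[0,1]^d$, $\beta\in(0,1]$ and $m\ge1$, and let $Z\ge1$ be any random variable. There is a marginal $\mu$ with the following property. For every learner that makes at most $m$ queries, there is an $f\in\Fcal_Z$ such that, with noiseless labels $Y=f(X)$,
\[
L_\Dcal(\widehat f)\ \ge\ 2^{-12}\,\omega_Z(m^{-\beta/d})
\]
with probability at least $1/2$.
\end{theorem}

\begin{remark}[The role of the mean]
As $r\downarrow0$, the ratio $\omega_Z(r)/r$ increases to $\E Z$. So the rate $m^{-\beta/d}$ is out of reach whenever $\E Z=\infty$. For $d>2\beta$ we will see that it is attained whenever $\E Z<\infty$. In this sense the mean is the weakest condition on the slope that preserves the worst-case rate.
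\end{remark}

It would be natural to try to match these bounds by adding label queries to the bracketing argument of \citet{hkk24}. The following example rules this out, even for a fixed class and a known marginal.

\begin{theorem}\label{thm:bracket}
Let $p>0$ and let $\mu$ be uniform on $[0,1)$. There is a class $\Fcal$ of $\{0,1\}$-valued functions with
\[
\log\Nbr(\Fcal,L_1(\mu),\alpha)\le C_p\,\alpha^{-p}\qquad\text{for all }\alpha\in(0,1)~,
\]
such that $\M(\Fcal,\eps)\ge\frac1{100}(16\eps)^{-p-1}$ for all $0<\eps\le1/16$. The hard distributions all have marginal $\mu$.
\end{theorem}

Finally, we show that at $p=2$, where $\Psi(\eps)=\Theta(H^2/\eps^2)$, non-adaptive learners cannot match Theorem~\ref{thm:general}. Averaging allows a single marginal to support a hard problem at each of about $\log(1/\eps)$ scales, and a non-adaptive learner has to pay for all of them.

\begin{proposition}\label{prop:critical}
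Let $\Omega=[0,1]^d$ with $d=2\beta$, and let $H\ge1$ and $0<\eps\le1/3200$. Every non-adaptive learner that attains excess risk $\eps$ relative to $\sHol$ with probability $3/4$ for all $\Dcal$ makes $\Omega(H^2\log(1/\eps)/\eps^2)$ queries.
\end{proposition}

\section{Efficient algorithm with optimal label complexity}

We now give the upper bound. Fix an integer $J\ge0$, put $r_j:=2^{-j}$ and $\eta:=r_J$, and let
\[
\Gamma:=\sum_{j=0}^Jr_j\sqrt{N(r_j/2)}~,\qquad
\Upsilon:=\sum_{j=0}^J\sqrt{r_jN(r_j/2)}~.
\]
The first sum is the usual chaining sum of the worst-case class, for which $O(\Gamma^2/\eta^2)$ random examples give excess risk $O(\eta)$. We show that the same number of \emph{chosen} labels suffices for the average class.

\begin{theorem}\label{thm:alg}
Let $\delta\in(0,1)$, $\ell:=\log(5/\delta)$ and $n\ge(\Upsilon^2+\ell)/\eta^2$. Given a pool of size $2n$, Algorithm~\ref{alg} runs in polynomial time and makes at most
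\[
m:=\frac{2\Gamma^2+\ell}{\eta^2}
\]
non-adaptive requests. For every $\Dcal$ and every predictor $f$, with probability at least $1-\delta$ its output satisfies
\[
L_\Dcal(\widehat f)\ \le\ L_\Dcal(f)+214\Big(\eta+\E_{X\sim\mu}\min\big\{1,\ \eta\,\Lambda^\beta_f(X)/H\big\}\Big)~.
\]
In particular, its excess risk relative to $\sHol$ is at most $429\eta$ with probability at least $1-\delta$.
\end{theorem}

Together with the lower bounds, this gives our main conclusions.

\begin{corollary}\label{cor:all}
There is a universal constant $c$ such that for every totally bounded $(\Omega,\rho)$, $\beta\in(0,1]$, $H>0$ and $0<\eps\le1/32$,
\[
\tfrac16\Psi(32\eps)\ \le\ \M(\Hol,\eps)\ \le\ \M(\sHol,\eps)\ \le\ c\log^2(1/\eps)\,\Psi(\eps/2000)~.
\]
\end{corollary}

\begin{corollary}\label{cor:cube}
Let $\Omega=[0,1]^d$ and $p=d/\beta$. The following hold with constants that depend only on $d$ and $\beta$.
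\begin{enumerate}
\item If $p>2$, then for every $Z\ge1$ and $m\ge1$, the best excess risk relative to $\Fcal_Z$ that can be guaranteed with probability $3/4$ from $m$ labels is $\Theta(\omega_Z(m^{-1/p}))$. One learner attains this for all $Z$.
\item The rates in Table~\ref{tab} hold for all $H\ge1$ and all $\eps\le\eps_0(d,\beta)$.
\end{enumerate}
\end{corollary}

Thus for $p>2$, the factor $1/\eps^2$ in Theorem~\ref{thm:hkk} can be dropped from the label count altogether. The covering number that remains is, up to constants, the label complexity of the weak class. For the average class the logarithm inside it can be dropped too, and no further saving is possible.

\begin{remark}[Size of the pool]
The savings do not require extra unlabeled data. On the cube with $p>1$ and constant $\delta$, the pool has size $O(H^p/\eps^{p+1})$. For $H\ge8$, \citet{hkk23} showed that this many examples are necessary even if all of them are labeled.
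\end{remark}

\begin{remark}[Computational complexity]\label{rem:time}
The algorithm accesses $\Omega$ only through distances. It uses $O(nm)$ distance evaluations and solves one linear program with $O(m)$ variables and constraints, while the program of \citet{hkk24} has a constraint for each pair of examples. A prediction takes one nearest-neighbor search among at most $m$ points. Unlike theirs, our output is piecewise constant and need not itself be smooth on average.
\end{remark}

\begin{remark}[The critical dimension]\label{rem:critical}
We do not determine the exact rate at $p=2$. For the average class, the upper bound there is $O(H^2\log^2(1/\eps)/\eps^2)$. The lower bound has one logarithm for non-adaptive learners and none for adaptive ones.
\end{remark}

We now sketch the proof of Theorem~\ref{thm:alg}; the details are in Section~\ref{sec:algproof}. Half of the pool is used to build nested partitions, in which cells at level $j$ have $\varrho$-diameter $O(r_j)$. Every cell at level $j$ gets the same budget $n_j$ of labels, however small its mass. The resulting sampling density is $\sum_jn_j/\mu_n(Q_j(x))$ plus a constant, where $Q_j(x)$ is the cell of $x$ at level $j$ and $\mu_n$ is the empirical measure. This is a multiscale form of sensitivity sampling \citep{ls10}.

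The learner minimizes the reweighted empirical risk plus a penalty. Each cell contributes to the penalty the standard deviation of its sampling noise times the oscillation of the predictor on its parent. Additive penalties of this kind were used for dyadic trees by \citet{sn06}, with logarithmic factors that come from a union bound. We avoid these factors by an induction on the tree (Lemma~\ref{lem:tree}).

It remains to bound the penalty of a comparator $f$. The slope at a single point $x$ controls the oscillation of $f$ on all cells that contain $x$, at every level simultaneously. With Cauchy--Schwarz and our choice of density, this bounds the penalty by a constant times
\[
\Big(1+\E\Lambda^\beta_f(X)/H\Big)\cdot\Big(\sum_jr_j^2/n_j\Big)^{1/2}~,
\]
regardless of where $f$ is steep. Optimizing the budgets $n_j$ produces $\Gamma$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:general}}

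We use the following version of Assouad's lemma.

\begin{lemma}\label{lem:coins}
Let $0<\gamma\le1/2$, let $A$ be a finite set, and let $\sigma$ be uniform on $\{\pm1\}^A$. Coin $a\in A$ shows heads with probability $(1+\gamma\sigma_a)/2$. A procedure makes a bounded number of adaptively chosen tosses, at most $|A|/(24\gamma^2)$ in expectation, and outputs $\widehat\sigma$. Then with probability at least $2/7$, $\widehat\sigma$ and $\sigma$ differ in more than $|A|/8$ coordinates.
\end{lemma}

\begin{proof}
Let $P_\sigma$ be the law of the run, let $\sigma^a$ be $\sigma$ with coordinate $a$ flipped, and let $T_a$ count the tosses of coin $a$. By the chain rule,
\[
\mathrm{KL}(P_\sigma\|P_{\sigma^a})=\gamma\log\tfrac{1+\gamma}{1-\gamma}\cdot\E_\sigma T_a\le3\gamma^2\,\E_\sigma T_a~.
\]
By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(P_\sigma,P_{\sigma^a})$ over $\sigma$ and $a$ is at most $\sqrt{3/48}=1/4$. The probabilities of erring at $a$ under $\sigma$ and under $\sigma^a$ sum to at least $1-\mathrm{TV}(P_\sigma,P_{\sigma^a})$. Hence the expected fraction of errors is at least $3/8$. This fraction is at most $1$, so it exceeds $1/8$ with probability at least $2/7$.
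\end{proof}

We encode coin $a$ by a label $Y\in\{0,h\}$ with $\Pr[Y=h\mid X=a]=(1+\gamma\sigma_a)/2$. The best prediction at $a$ is $h\one[\sigma_a=1]$. Set $\widehat\sigma_a=1$ if $\widehat f(a)>h/2$, and $\widehat\sigma_a=-1$ otherwise. When $\widehat\sigma_a\ne\sigma_a$, the conditional risk of $\widehat f$ at $a$ exceeds the best one by at least $\gamma h/2$.

Now fix $r\in[32\eps,1]$, and let $A\subseteq\Omega$ be a maximal set with pairwise $\varrho$-distances greater than $r$. It is finite, and $|A|\ge N(r)$ by maximality. Let $\mu$ be uniform on $A$, and use the encoding with $h=r$ and $\gamma=16\eps/r$. Outside $A$ the label is $0$. The function
\[
f_\sigma(x):=\max_{a:\,\sigma_a=1}(r-\varrho(x,a))_+~,
\]
where an empty maximum is $0$, lies in $\Hol$ and makes the best prediction at every $a\in A$. Consider a learner with at most $|A|/(24\gamma^2)=\frac16(r/(32\eps))^2|A|$ queries. By Lemma~\ref{lem:coins}, for some $\sigma$ its excess risk is greater than $\gamma r/16=\eps$ with probability at least $2/7>1/4$. Taking the supremum over $r$ proves the second inequality. The first follows from $\Hol\subseteq\sHol$.

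\subsection{Proof of Theorem~\ref{thm:profile}}

Let $q:=\lceil(2m)^{1/d}\rceil$, $s:=1/(8q)$ and $r:=s^\beta$. Since $q\le4m^{1/d}$, we have $r\ge m^{-\beta/d}/32$. Let $K$ be the largest integer with $2^Kr\le1$, and put
\[
\kappa:=\min\{\lfloor\log_2Z\rfloor,K\}~,\qquad
\pi_k:=\Pr[\kappa=k]~,\qquad
W:=\sum_{k=0}^K\pi_k2^kr~.
\]
Then $2^\kappa\le Z$ and $\min\{1,rZ\}\le2\cdot2^\kappa r$, so $W\ge\omega_Z(r)/2\ge\omega_Z(m^{-\beta/d})/64$.

\paragraph{The marginal.}
A \emph{layer} is a set $\{t\}\times\{s,2s,\dots,qs\}^{d-1}$. Level $k$ consists of $q_k:=\lceil q\pi_k2^kr/W\rceil$ layers, and levels with $\pi_k=0$ are omitted. Place the layers along the first axis, starting from $0$, in increasing order of level. Consecutive layers are $s$ apart, except that the first layer of level $k$ is preceded by an additional gap of $2^{k/\beta}s/8$.

The additional gaps sum to at most $2\cdot2^{K/\beta}s/8\le1/4$. There are at most $q+K+1$ layers, and as $s\le1/8$,
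\[
s(q+K+1)\le\tfrac18+s\big(1+\log_2(1/s)\big)\le\tfrac58~.
\]
So all layers fit in the cube. Let $A$ be their union, and let $\mu$ spread mass $\pi_k$ uniformly over level $k$.

\paragraph{The targets.}
Let $h_k:=2^kr/16$. For $\sigma\in\{0,1\}^A$, set $f_\sigma(x):=h_k\sigma_x$ for $x$ in level $k$. Extend $f_\sigma$ to the cube by the value at the nearest point of $A$, with ties broken in a fixed order.

Let $x\ne x'$ lie in levels $k$ and $k'$. If $k'\le k$, then $|f_\sigma(x)-f_\sigma(x')|\le h_k$ and $\rho(x,x')^\beta\ge r$. If $k'>k$, then $|f_\sigma(x)-f_\sigma(x')|\le h_{k'}$ and $\rho(x,x')^\beta\ge2^{k'}r/8$. In both cases the difference quotient is at most $2^k/2$. If $x'$ is the point of $A$ nearest to some $y\in\Omega$, then $\rho(x,x')\le2\rho(x,y)$. It follows that $\Lambda^\beta_{f_\sigma}(x)\le2^k$ on level $k$. The level of $X\sim\mu$ has the law of $\kappa$, and $2^\kappa\le Z$, so $f_\sigma\in\Fcal_Z$.

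\paragraph{The risk.}
Give a point $x$ in level $k$ the weight $\mu(\{x\})h_k$. The weights sum to $W/16$. By the choice of $q_k$, each is at most $W/(16q^d)\le W/(32m)$.

Draw $\sigma$ uniformly. A query reveals one bit of $\sigma$, so at the end of the run the unrevealed points have total weight at least $W/32$. Given the run, their bits are independent and uniform. For any assignment of these bits, the risks of $\widehat f$ under that assignment and under its complement sum to at least $W/32$, by the triangle inequality. Hence with probability at least $1/2$,
\[
L_\Dcal(\widehat f)\ge W/64\ge2^{-12}\omega_Z(m^{-\beta/d})~.
\]
The same then holds for some fixed $\sigma$.

\subsection{Proof of Theorem~\ref{thm:bracket}}

We hide an almost $k$-wise independent string, in the sense of \citet{nn93}, among truly random ones.

\paragraph{The class.}
For $i\ge1$, let $T=2^i$, $k=\lceil T^p\rceil$ and $B=10^4Tk$. There is a multiset $\Wcal_i$ of words in $\{0,1\}^B$, with $\log|\Wcal_i|=O_p(T^p)$, in which every pattern on every $k$ coordinates has frequency at least $0.99\cdot2^{-k}$. Indeed, by the Chernoff and union bounds, $w$ independent uniform words fail to have this property with probability at most $(2B)^k\exp(-10^{-4}w2^{-k}/2)$. This is less than $1$ for some $w=O(2^kk\log B)$. By summation, every pattern on $k'\le k$ coordinates has frequency at least $0.99\cdot2^{-k'}$.

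Split $[0,1)$ into $T$ equal intervals, and each interval into $B$ equal \emph{pieces}. Generation $i$ consists of the functions that spell a word of $\Wcal_i$ on the pieces of one interval and vanish elsewhere. Let $\Fcal$ be the union of all generations.

Given $\alpha$, let $2^{-i_0}\le\alpha<2^{1-i_0}$. The $2^{i_0}$ brackets $[0,\one_I]$, over the dyadic intervals $I$ of length $2^{-i_0}$, cover all generations $i\ge i_0$. Earlier generations contain at most $\sum_{i<i_0}2^i|\Wcal_i|$ functions, each of which forms a bracket by itself. This proves the entropy bound.

\paragraph{The lower bound.}
Choose $i$ with $1/(16\eps)<T\le1/(8\eps)$, and consider a learner with $m\le Tk/100$ queries. Draw one of the $T$ intervals $I$ and a word of $\Wcal_i$ uniformly, and let $f\in\Fcal$ be the corresponding function. The labels are $Y=y(X)$, where $y=f$ on $I$ and $y$ is an independent uniform bit on each piece outside $I$. Then
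\[
L_\Dcal(\widehat f)-L_\Dcal(f)=\frac VT+R~,\qquad
V:=T\int_I|\widehat f-y|~,\qquad
R:=\int_{[0,1)\setminus I}\widehat f\cdot(1-2y)~.
\]
The queried pieces contribute at most $m/(TB)\le10^{-6}/T$ to $|R|$. Given the run and $I$, the other pieces contribute a centered sum with variance at most $1/(TB)\le10^{-4}/T^2$. By Chebyshev's inequality, $|R|\le0.11/T$ with probability at least $0.99$.

To bound $V$, append to the run one more query at a uniform point $X^*\in I$, so that $\E V=\E|\widehat f(X^*)-y(X^*)|$. Compare this with the null experiment, in which the bits on $I$ are also independent and uniform. Fix $I$, $X^*$ and the learner's randomness. A sequence of answers that involves at most $k$ pieces of $I$ has probability at least $0.99$ times its null probability.

In the null experiment, $I$ is independent of the learner's run. So with probability at least $1-m/(Tk)\ge0.99$, the learner queries fewer than $k$ pieces of $I$. In that case $X^*$ falls in a new piece with probability at least $1-k/B\ge0.99$, and the expected loss there is $1/2$. Returning to the true experiment, we get $\E V\ge0.99^3/2>0.48$. Since $V\le1$, this gives $\Pr[V>1/4]>0.3$.

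Altogether, with probability at least $0.29$ the excess risk is at least $0.14/T>\eps$, and the same holds for some fixed $y$. Hence $\M(\Fcal,\eps)>Tk/100\ge(16\eps)^{-p-1}/100$.

\subsection{Proof of Proposition~\ref{prop:critical}}

Let $t_j:=16^{-j}$, and let $K\ge1$ be the largest integer with $t_K\ge200\eps$. Since $d=2\beta\le2$, a $\varrho$-ball of radius $t$ has volume at most $4t^2/H^2$.

Choose sets $A_1,\dots,A_K$ with $|A_j|=\lfloor H^2/(16t_j^2)\rfloor\ge H^2/(32t_j^2)$, in this order and one point at a time. A new point of $A_j$ must be at $\varrho$-distance greater than $2^{i-j}t_i$ from all points already in $A_i$, for every $i\le j$. This is possible because the excluded volume is at most $\frac14\sum_{i\le j}4^{i-j}<1$. Let $\mu$ spread mass $\pi_j:=4^{-j}/\sum_{i=1}^K4^{-i}$ uniformly over $A_j$, and note that $3\cdot4^{-j}\le\pi_j\le4\cdot4^{-j}$.

The queries of a non-adaptive learner have a law that depends only on $\mu$. If it makes at most $m$ queries, then some $A_j$ receives at most $m/K$ of them in expectation. Encode coins on this $A_j$ as in the proof of Theorem~\ref{thm:general}, with $h=4^{-j}/16$ and $\gamma=100\eps/t_j\le1/2$. At all other points let $Y$ be a fair bit, so that every prediction there has risk $1/2$. An optimal predictor is
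\[
f_\sigma(x):=h\max_{a\in A_j:\,\sigma_a=1}\big(1-\varrho(x,a)/t_j\big)_+~.
\]

We check that $f_\sigma\in\sHol$, that is, that its slope with respect to $\varrho$ has mean at most $1$. This slope is at most $h/t_j=4^j/16$ everywhere. The sets $A_i$ with $i\ge j$ have total mass at most $\frac{16}34^{-j}$, so they contribute at most $1/3$. For $i<j$ we have $2^{i-j}t_i\ge8t_j$, so $f_\sigma$ vanishes within distance $2^{i-j}t_i/2$ of $A_i$. Thus $A_i$ contributes at most $\pi_i\cdot2h\,2^{j-i}/t_i\le2^{i-j}/2$, and these terms sum to at most $1/2$.

If $m/K\le|A_j|/(24\gamma^2)$, then by Lemma~\ref{lem:coins}, for some $\sigma$ the excess risk is greater than $\pi_j\gamma h/16\ge300\eps/256$ with probability at least $2/7$. A successful learner therefore has $m>K|A_j|/(24\gamma^2)\ge10^{-7}KH^2/\eps^2$.

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:algproof}

We use two standard facts about a function $F$ of independent variables $\xi_i$ \citep{blm13}. If the $\xi_i$ are real and $F$ is $1$-Lipschitz in each of them, then $\mathrm{Var}\,F\le\sum_i\mathrm{Var}\,\xi_i$ (Efron--Stein). If changing $\xi_i$ changes $F$ by at most $c_i$, then $F\le\E F+(\frac\ell2\sum_ic_i^2)^{1/2}$ with probability at least $1-e^{-\ell}$ (McDiarmid).

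In a finite rooted tree, write $v\subseteq Q$ if the leaf $v$ lies in the subtree of the node $Q$. For a vector $g$ indexed by the leaves, let $\osc_Q(g):=\max_{v\subseteq Q}g_v-\min_{v\subseteq Q}g_v$. If $Q$ is not the root, let $o_Q(g)$ be the oscillation of $g$ on the \emph{parent} of $Q$.

\begin{lemma}\label{lem:tree}
Attach to the leaves independent centered variables $\xi_v$ with $\mathrm{Var}\,\xi_v\le\sigma_v^2$, and let $\sigma_Q:=(\sum_{v\subseteq Q}\sigma_v^2)^{1/2}$. Then
\[
\E\max_{b\in\{0,1\}^{\mathrm{leaves}}}\Big[\sum_vb_v\xi_v-\sum_{Q\ne\mathrm{root}}\sigma_Q\,o_Q(b)\Big]\ \le\ \sigma_{\mathrm{root}}~.
\]
\end{lemma}

\begin{proof}
Let $F_Q$ be the corresponding maximum for the subtree rooted at $Q$. We show by induction that $\E F_Q\le\sigma_Q$. A centered variable $\xi$ satisfies $\E\xi_+=\frac12\E|\xi|\le\frac12\sqrt{\mathrm{Var}\,\xi}$. This settles the leaves, where $F_v=(\xi_v)_+$.

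For an internal node $Q$, let $G:=\sum_{Q'}F_{Q'}$, where $Q'$ ranges over the children of $Q$. A constant $b$ has value $0$ or $\sum_{v\subseteq Q}\xi_v$. A nonconstant $b$ has value at most $G-\sum_{Q'}\sigma_{Q'}$, which is at most $G-\E G$ by the induction hypothesis. Therefore
\[
F_Q\le\Big(\sum_{v\subseteq Q}\xi_v\Big)_++(G-\E G)_+~.
\]
Since $G$ is $1$-Lipschitz in each $\xi_v$, we have $\mathrm{Var}\,G\le\sigma_Q^2$. So each of the two terms has expectation at most $\sigma_Q/2$.
\end{proof}

\begin{algorithm}[t]
\caption{Multiscale sampling with an oscillation penalty}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} pool $X'_1,\dots,X'_n,X_1,\dots,X_n$, metric $\varrho$, depth $J$, confidence parameter $\ell$.
\STATE \textbf{Partitions:} For $j=0,\dots,J$, greedily choose a maximal $A_j\subseteq\{X'_1,\dots,X'_n\}$ with pairwise distances greater than $r_j$. Let $C:=\{x:\varrho(x,A_J)\le2\eta\}$.
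\STATE For $x\in C$, let $a_J(x)$ be the point of $A_J$ nearest to $x$, and for $j<J$ let $a_j(x)$ be the point of $A_j$ nearest to $a_{j+1}(x)$. Break ties in a fixed order. Let $\Pcal_j$ be the partition of $C$ by the value of $a_j$. The cells form a tree with root $C$, levels $\Pcal_0,\dots,\Pcal_J$ and leaves $\Pcal_J$. Let $Q_j(v)\in\Pcal_j$ be the ancestor of the leaf $v$.
\STATE \textbf{Parameters:} Set $\widehat\Gamma:=\sum_jr_j\sqrt{|A_j|}$, $\widehat\Upsilon:=\sum_j\sqrt{r_j|A_j|}$, and
\[
n_j:=\frac{\widehat\Gamma\,r_j}{\eta^2\sqrt{|A_j|}}~,\qquad
\gamma_j:=\frac{\eta}{\widehat\Upsilon}\sqrt{\frac{|A_j|}{r_j}}~.
\]
\STATE \textbf{Queries:} Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. For each leaf with $\mu_n(v)>0$, set
\[
s_v:=\frac{\ell}{\eta^2}+\sum_{j=0}^J\frac{n_j}{\mu_n(Q_j(v))}~,\qquad
k_v:=\lceil s_v\mu_n(v)\rceil~,\qquad
\sigma_v^2:=\frac{\mu_n(v)}{s_v}~.
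\]
Draw $k_v$ indices independently and uniformly from $\{i:X_i\in v\}$, and request their labels $Y_{v,1},\dots,Y_{v,k_v}$. For the other leaves set $\sigma_v:=0$. Let $\sigma_Q^2:=\sum_{v\subseteq Q}\sigma_v^2$.
\STATE \textbf{Fit:} Find $\widehat g\in[0,1]^{\Pcal_J}$ that minimizes $\widehat L+P_1+P_2$ to within $\eta$, where
\begin{gather*}
\widehat L(g):=\sum_{v:\,\mu_n(v)>0}\frac{\mu_n(v)}{k_v}\sum_{i=1}^{k_v}|g_v-Y_{v,i}|~,\\
P_1(g):=\sum_{j=0}^J\sum_{Q\in\Pcal_j}\sigma_Q\,o_Q(g)~,\qquad
P_2(g):=\sum_{j=0}^J\gamma_j\sum_{Q\in\Pcal_j}\mu_n(Q)\,o_Q(g)~.
\end{gather*}
\STATE \textbf{Output:} $\widehat f:=\widehat g_v$ on each leaf $v$, and $\widehat f:=0$ outside $C$.
\end{algorithmic}
\end{algorithm}

We now analyze Algorithm~\ref{alg}. Cells at different levels count as different nodes, even if they coincide as sets.

\paragraph{Geometry and cost.}
A ball of radius $r_j/2$ contains at most one point of $A_j$. Hence $|\Pcal_j|\le|A_j|\le N(r_j/2)$, $\widehat\Gamma\le\Gamma$ and $\widehat\Upsilon\le\Upsilon$. By maximality, every $X'_i$ is within $r_j$ of $A_j$. Downward induction on $j$ gives $\varrho(x,a_j(x))\le2r_j$ for $x\in C$, so cells of $\Pcal_j$ have diameter at most $4r_j$. The parameters satisfy
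\begin{equation}\label{eq:params}
\sum_j\frac{r_j^2}{n_j}=\eta^2~,\qquad
\sum_jn_j|A_j|=\frac{\widehat\Gamma^2}{\eta^2}~,\qquad
\sum_j\gamma_jr_j=\eta~,\qquad
\sum_j\frac{|A_j|}{\gamma_j}=\frac{\widehat\Upsilon^2}{\eta}~.
\end{equation}
As $r_j\ge\eta$, we also have $\sum_j\gamma_j\le1$ and $\sum_j|A_j|\le\widehat\Gamma^2/\eta^2$. The number of requests is at most
\[
\sum_vk_v\le\frac{\ell}{\eta^2}+\sum_jn_j|A_j|+|A_J|\le m~.
\]
The fit is a linear program with one error variable per request, and with an upper and a lower bound on $g$ at each node, constrained along the edges of the tree. The tree has $O(m)$ nodes, which gives the bounds in Remark~\ref{rem:time}.

The rest of the proof uses five events, each of which fails with probability at most $e^{-\ell}=\delta/5$.

\paragraph{The uncovered region.}
Partition $\Omega$ into at most $N(\eta/2)$ Borel sets of diameter at most $\eta$. A part that contains some $X'_i$ lies inside $C$. So if $\mu(\Omega\setminus C)>\eta$, then all the $X'_i$ miss some union of parts of mass greater than $\eta$. This has probability at most $2^{N(\eta/2)}e^{-n\eta}\le e^{-\ell}$, because $\Upsilon^2\ge\eta N(\eta/2)$. Our first event is that $\mu(\Omega\setminus C)\le\eta$.

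From now on we condition on $X'_1,\dots,X'_n$. We view $g\in[0,1]^{\Pcal_J}$ as a function on $C$, and write
\[
L(g):=\E\big[\one[X\in C]\,|g(X)-Y|\big]~,\qquad
L_n(g):=\frac1n\sum_{i:\,X_i\in C}|g(X_i)-Y_i|~.
\]
Let $g^t:=\one[g>t]$. Let $\psi_t(y):=1$ if $t\ge y$, and $\psi_t(y):=-1$ otherwise. For $u,y\in[0,1]$,
\begin{equation}\label{eq:coarea}
|u-y|-y=\int_0^1\one[u>t]\,\psi_t(y)\,dt~,\qquad
o_Q(g)=\int_0^1o_Q(g^t)\,dt~.
\end{equation}

\paragraph{From the queries to the pool.}
Condition also on $(X_i,Y_i)_{i=1}^n$, so that $\E\widehat L(g)=L_n(g)$. Let $\Delta_1(g):=(\widehat L-L_n)(g)-(\widehat L-L_n)(0)$. By \eqref{eq:coarea},
\[
\Delta_1(g)=\int_0^1\sum_vg^t_v\,\xi_v(t)\,dt~,\qquad
\xi_v(t):=\frac{\mu_n(v)}{k_v}\sum_{i=1}^{k_v}\big(\psi_t(Y_{v,i})-\E\psi_t(Y_{v,i})\big)~,
\]
with $\xi_v(t):=0$ if $\mu_n(v)=0$. For each $t$, the $\xi_v(t)$ are independent and centered, and $\mathrm{Var}\,\xi_v(t)\le\mu_n(v)^2/k_v\le\sigma_v^2$. Applying Lemma~\ref{lem:tree} for each $t$ and integrating, we get for either sign
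\[
\E\sup_g\big[\pm\Delta_1(g)-P_1(g)\big]\le\sigma_C\le\eta/\sqrt\ell~.
\]
Changing one draw in the leaf $v$ changes the supremum by at most $2\mu_n(v)/k_v$. The squares of these bounds, over all draws, sum to at most $4\sigma_C^2$. Since $\ell\ge1$, McDiarmid's inequality gives two events, one for each sign, on whose intersection
\begin{equation}\label{eq:d1}
|\Delta_1(g)|\le P_1(g)+3\eta\qquad\text{for all }g~.
\end{equation}

\paragraph{From the pool to the distribution.}
Now let $(X_i,Y_i)_{i=1}^n$ be random again. Let $\Delta_2(g):=(L_n-L)(g)-(L_n-L)(0)$, and let $\zeta_Q(t)$ be the deviation of $\frac1n\sum_i\one[X_i\in Q]\psi_t(Y_i)$ from its mean. The set $\{g>t\}$ is the disjoint union of the highest nodes it contains. Each of these is the root or has $o_Q(g^t)=1$. So by \eqref{eq:coarea}, for all $g$,
\[
|\Delta_2(g)|-P_2(g)\le\int_0^1\Big[|\zeta_C(t)|+\sum_j\sum_{Q\in\Pcal_j}\big(|\zeta_Q(t)|-\gamma_j\mu_n(Q)\big)_+\Big]dt~.
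\]
Cells with $\mu(Q)=0$ contribute nothing, almost surely. For the others, let $R:=|\zeta_Q(t)|+|\mu_n(Q)-\mu(Q)|$, so that $\E R^2\le4\mu(Q)/n$. Using $\gamma_j\le1$ and $(R-a)_+\le R^2/(4a)$,
\[
\E\big(|\zeta_Q(t)|-\gamma_j\mu_n(Q)\big)_+\le\E\big(R-\gamma_j\mu(Q)\big)_+\le\frac1{n\gamma_j}~.
\]
By \eqref{eq:params} and the choice of $n$,
\[
\E\sup_g\big[|\Delta_2(g)|-P_2(g)\big]\le\frac1{\sqrt n}+\frac{\Upsilon^2}{n\eta}\le2\eta~.
\]
Changing one example changes the supremum by at most $(2+\sum_j\gamma_j)/n\le3/n$. McDiarmid's inequality gives a fourth event, on which
\begin{equation}\label{eq:d2}
|\Delta_2(g)|\le P_2(g)+5\eta\qquad\text{for all }g~.
\end{equation}

Let $P:=P_1+P_2$ and $c_0:=\widehat L(0)-L(0)$. By Eqs.~(\ref{eq:d1}) and~(\ref{eq:d2}), $|\widehat L(g)-c_0-L(g)|\le P(g)+8\eta$ for all $g$. Hence, for all $g$,
\begin{equation}\label{eq:oracle}
L(\widehat g)\le\widehat L(\widehat g)-c_0+P(\widehat g)+8\eta
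\le\widehat L(g)-c_0+P(g)+9\eta
\le L(g)+2P(g)+17\eta~.
\end{equation}

\paragraph{The penalty of the comparator.}
Let $\lambda(x)$ be $\Lambda^\beta_f(x)/H$ clipped to the interval $[1,1/\eta]$. Put $\overline\lambda:=\E\lambda(X)$ and $\widehat\lambda:=\frac1n\sum_i\lambda(X_i)$. Since $e^u\le1+(e-1)u$ on $[0,1]$, we have $\E e^{n\eta\widehat\lambda}\le e^{(e-1)n\eta\overline\lambda}$. By Markov's inequality, $\Pr[\widehat\lambda>3\overline\lambda]\le e^{-n\eta}\le e^{-\ell}$. The fifth event is that $\widehat\lambda\le3\overline\lambda$.

For each leaf $v$, let $g_v$ be the value of $f$ at some point of $v$. Then $|g(x)-f(x)|\le4\eta\lambda(x)$ on $C$, so
\begin{equation}\label{eq:approx}
L(g)\le L_\Dcal(f)+4\eta\overline\lambda~.
\end{equation}
For $Q\in\Pcal_j$, let $\theta_Q:=o_Q(g)/r_j$. We claim that
\begin{equation}\label{eq:theta}
\theta_Q\le16\lambda(x)\qquad\text{for every }x\in Q~.
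\end{equation}
If $j=0$ or $\lambda(x)=1/\eta$, this follows from $o_Q(g)\le1$. Otherwise the parent of $Q$ has diameter at most $8r_j$, so all values of $f$ on it are within $8r_j\lambda(x)$ of $f(x)$. This proves the claim.

By \eqref{eq:theta}, $\sum_{Q\in\Pcal_j}\mu_n(Q)\theta_Q\le16\widehat\lambda$ for each $j$. With \eqref{eq:params}, this gives $P_2(g)\le16\eta\widehat\lambda$. For $P_1$, we sum only over cells with $\mu_n(Q)>0$ and apply Cauchy--Schwarz:
\[
P_1(g)=\sum_j\sum_{Q\in\Pcal_j}r_j\theta_Q\sigma_Q
\le\Big(\sum_j\frac{r_j^2}{n_j}\sum_{Q\in\Pcal_j}\mu_n(Q)\theta_Q\Big)^{1/2}
\Big(\sum_j\sum_{Q\in\Pcal_j}\frac{n_j\theta_Q\sigma_Q^2}{\mu_n(Q)}\Big)^{1/2}~.
\]
The first sum is at most $16\eta^2\widehat\lambda$. Expanding $\sigma_Q^2$, and using the definition of $s_v$ and then \eqref{eq:theta}, the second sum equals
\[
\sum_v\frac{\mu_n(v)}{s_v}\sum_j\frac{n_j}{\mu_n(Q_j(v))}\,\theta_{Q_j(v)}
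\le\sum_v\mu_n(v)\max_j\theta_{Q_j(v)}\le16\widehat\lambda~.
\]
Thus $P_1(g)\le16\eta\widehat\lambda$, and $P(g)\le32\eta\widehat\lambda\le96\eta\overline\lambda$.

\paragraph{Conclusion.}
On the five events, Eqs.~(\ref{eq:oracle}) and~(\ref{eq:approx}) and $\overline\lambda\ge1$ give
\[
L_\Dcal(\widehat f)\le L(\widehat g)+\eta\le L_\Dcal(f)+18\eta+196\eta\overline\lambda\le L_\Dcal(f)+214\eta\overline\lambda~.
\]
Since $\eta\lambda\le\eta+\min\{1,\eta\Lambda^\beta_f/H\}$, this is the stated bound. For the last assertion, take an $f\in\sHol$ whose risk is within $\eta$ of the infimum.

\subsection{Proofs of Corollaries~\ref{cor:all} and~\ref{cor:cube}}

Throughout we take $\delta=1/4$, so that $\ell<3$.

For Corollary~\ref{cor:all}, the lower bounds are Theorem~\ref{thm:general}. Let $\eta$ be the largest power of two that is at most $\eps/429$. Each term of $\Gamma$ is at most $\eta\sqrt{\Psi(\eta/2)}$, and $\Psi(\eta/2)\ge4/\eta^2$. So Theorem~\ref{thm:alg} uses at most $3(J+1)^2\Psi(\eta/2)$ labels. The claim follows because $\eta/2\ge\eps/2000$ and $\Psi$ is nonincreasing.

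For Corollary~\ref{cor:cube}, \eqref{eq:cube} gives $\Gamma\le(2H)^{p/2}\sum_{j=0}^J2^{j(p/2-1)}$. Hence the algorithm uses $O(H^p/\eta^2)$ labels if $p<2$, and $O((H/\eta)^p)$ labels if $p>2$. In both cases this is of the order of $\Psi(\eta)$. Together with Theorem~\ref{thm:general}, this proves the first two rows of Table~\ref{tab}.

For part 1, the lower bound is Theorem~\ref{thm:profile}. For the upper bound, run the algorithm with $H=1$ and the largest $J$ that the budget allows, so that $\eta=O(m^{-1/p})$. Every $f\in\Fcal_Z$ has $\E\min\{1,\eta\Lambda^\beta_f(X)\}\le\omega_Z(\eta)$, and $\eta\le\omega_Z(\eta)$. The excess risk is therefore $O(\omega_Z(\eta))=O(\omega_Z(m^{-1/p}))$. If the budget does not allow even $J=0$, then $m=O(1)$ and the bound is trivial.

For $p>2$, the last row of the table follows from part 1 and Remark~\ref{rem:weak}: with $u=Hm^{-1/p}$ and $\eps$ small, $u\log(e/u)=\Theta(\eps)$ is equivalent to $u=\Theta(\eps/\log(1/\eps))$.

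For $p<2$, the lower bound is inherited from $\Hol$. For the upper bound, fix $\tau\in(p/2,1)$. Since $|f(x)-f(y)|\le|f(x)-f(y)|^\tau$, we have $\Lambda_f^{\tau\beta}\le(\Lambda_f^\beta)^\tau$. So by Remark~\ref{rem:weak}, every $f\in\wHol$ satisfies
\[
\E\Lambda_f^{\tau\beta}(X)\le\E(H/U)^\tau=\frac{H^\tau}{1-\tau}~.
\]
As $d/(\tau\beta)=p/\tau<2$, the second row of the table, applied with exponent $\tau\beta$, shows that $O((H^\tau)^{p/\tau}/\eps^2)=O(H^p/\eps^2)$ labels suffice.

\end{document}
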